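# Unbiased Multi-Goal RL at Any Level of Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hindsight Experience Replay (HER) can learn to reach small targets in high dimension, but it is biased when the environment is stochastic. Unbiased alternatives exist, without a guarantee that they escape the curse of dimension. We prove that sample efficiency does not require bias. First, we relabel each transition with the goal on which two critics disagree most, and compare the critics on that goal. This controls the Bellman error at the worst goal of each state-action pair, with no dependence on the size of the goal space. Least-squares Q-iteration can need exponentially more data under every unbiased relabeling. Next, we give a model-free method for rewards that are arbitrary measures over goals, including Dirac rewards. Under a completeness assumption, its *relative* loss of return is $O(\sqrt{\Lambda L/n})$. Here $n$ is the number of transitions per step, $L$ is the log-size of the function classes, and $\Lambda$ is a coverage coefficient in which the goal is integrated out. This rate is minimax optimal. Finally, random actions give $\Lambda\le AH$ in every translation-invariant environment with $A$ actions and horizon $H$, whatever the dimension, the noise and the size of the target.

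---

In multi-goal reinforcement learning (RL), one policy has to reach whichever goal it is given. The dynamics do not depend on the goal, so a transition can be replayed for any goal (Kaelbling, 1993). The difficulty is to choose that goal. With *Universal Value Function Approximators* (UVFA; Schaul et al., 2015) and random goals, a target of radius $\varepsilon$ in dimension $d$ produces a reward with probability of order $\varepsilon^d$.

*Hindsight Experience Replay* (Andrychowicz et al., 2017) replays goals that were actually reached. These goals depend on the outcome of the transition, so HER mistakes luck for skill, and Plappert et al. (2018) asked for an unbiased version. Blier and Ollivier (2021) showed that the bias disappears under deterministic dynamics. They also introduced unbiased updates, such as $\delta$-DQN, for the limit $\varepsilon=0$. However, these updates fail on a torus of dimension above 15, where HER still works. The authors point to variance, and leave open how to choose informative goals without bringing the bias back.

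Later methods reweight hindsight goals (Schramm et al., 2022) or update all goals together (Matthews et al., 2026). Finite-sample guarantees are available for tabular and linear-mixture models (Tarbouriech et al., 2022), and for data that cover state-action-*goal* triples (Zhu and Zhang, 2023). Such coverage is exactly what a small target destroys. Moreover, these guarantees are additive, so they say nothing once the optimal return is itself very small. For rare events, Cheng and Weare (2024) bound the relative asymptotic variance of tabular policy evaluation, polynomially in the number of states. We know of no earlier relative-error guarantee for multi-goal control with function approximation.

Our contributions are:

- We give an unbiased relabeling method for Q-learning that needs coverage of state-action pairs only (Theorem 1). We separate it exponentially from least-squares Q-iteration with any unbiased choice of goals (Theorem 2).
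- Our main result is a multiplicative guarantee for arbitrary reward measures, against any single policy that the data cover (Theorem 4). It involves no smoothness, density or reward-scale parameter. A matching lower bound holds for all algorithms (Theorem 5).
- We bound the coverage coefficient by $AH$ in all translation-invariant environments (Theorem 6). On the $d$-dimensional torus, $32dHL/\tau^2$ random transitions per step yield a fraction $1-\tau$ of the optimal return, for every $\varepsilon\ge0$.

## 1 Multi-Goal Reinforcement Learning and Relative Accuracy

**Definition.** We consider a horizon $H$, a finite set of $A$ actions, and standard Borel spaces of states and goals. The goal space is $\mathcal G$, and the state space may depend on the step. We write $x=(s,a)$. An episode draws $g\sim\rho$ and, independently, $s_1\sim\nu$. Then $a_h\sim\pi_h(\cdot\mid s_h,g)$ and $s_{h+1}\sim P_h(\cdot\mid x_h)$. The learner knows $\rho$, $\nu$ and the rewards, but not $P$.

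As in Blier and Ollivier (2021), rewards and values are measures over goals. A *kernel* is a measurable family of nonnegative measures on $\mathcal G$ with uniformly bounded mass. None of our results depends on this bound. We write $\langle w,K\rangle=\int w(g)K(dg)$. The reward for arriving at $s'$ after step $h$ is a kernel $R_h(s',dg)$, which may include a discount factor. The two main examples are
$$\mathbb 1_{\|\varphi(s')-g\|\le\varepsilon}\,\rho(dg)\qquad\text{and}\qquad p_{\mathcal G}(g)\,\delta_{\varphi(s')}(dg).$$
Here $\varphi(s')$ is the goal achieved in $s'$, and $p_{\mathcal G}$ is a bounded density of $\rho$. The second example is the rescaled limit of the first as $\varepsilon\to0$.

A *critic* is a sequence of kernels $F=(F_h(x,dg))_{h\le H}$, with $F_{H+1}=0$. For a kernel $K$, set $(\pi_hK)(s,dg)=\sum_a\pi_h(a\mid s,g)K(s,a,dg)$. The Bellman target and the Bellman operator are
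$$Y_h^\pi F(s')=R_h(s')+(\pi_{h+1}F_{h+1})(s'),\qquad T_h^\pi F(x)=\int P_h(ds'\mid x)\,Y_h^\pi F(s').$$
The action-value measure $Q^\pi$ is the solution of $Q^\pi=T^\pi Q^\pi$. The return predicted by $F$ and the true return are
$$J(\pi,F)=\int\nu(ds)\,(\pi_1F_1)(s,\mathcal G),\qquad J(\pi)=J(\pi,Q^\pi).$$
We set $J^*=\sup_\pi J(\pi)$. When $R_h=r_h(s',g)\rho(dg)$, $J(\pi)$ is the usual expected return.

**Data.** For each step $h$ we observe $n$ transitions $(x_{hi},s'_{hi})$, with $x_{hi}\sim\mu_h$ and $s'_{hi}\sim P_h(\cdot\mid x_{hi})$. All transitions are independent. For instance, one can run $nH$ exploration episodes and keep one transition from each.

Run $\pi$ with $g\sim\rho$ and then forget $g$. Let $\omega_h^\pi$ be the density of the resulting law of $x_h$ with respect to $\mu_h$. The *goal-averaged coverage* of $\pi$ is
$$C(\pi)=\sum_{h=1}^H\mathbb E_{\mu_h}\big[\omega_h^\pi(x)^2\big].$$
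It is infinite if one of the densities does not exist.

**Existing guarantees and small targets.** Results from offline RL (Chen and Jiang, 2019; Xie et al., 2021) apply to the augmented state $(s,g)$. In terms of density ratios, they give an additive error of order at least $\sqrt{C_{\rm joint}/n}$, where $C_{\rm joint}$ is the second moment of the ratio for triples $(s,a,g)$.

Consider a torus with uniform start, random actions, independent uniform goals, and a final reward on a ball of volume $v$. The Cauchy–Schwarz inequality gives $J(\pi)^2\le C_{\rm joint}\,v$. These bounds are therefore vacuous until $n\ge1/v$, which is of order $\varepsilon^{-d}$.

On the same torus, $C(\pi)\le AH$ for every translation-invariant policy, because its position is uniform once the goal is forgotten. The data visit the right states. It remains to test each of them on the right goal.

## 2 Relabeling by Disagreement in Stochastic Environments

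We begin with ordinary rewards $r_h(s',g)$. Let $\mathcal Q_h$ be finite classes of functions $f(x,g)\in[0,1]$, with $\mathcal Q_{H+1}=\{0\}$. For $f\in\mathcal Q_{h+1}$, set
$$y_f(s',g)=r_h(s',g)+\max_af(s',a,g),\qquad T_hf(x,g)=\mathbb E_{s'\sim P_h(\cdot\mid x)}\,y_f(s',g).$$
We assume that $y_f\in[0,1]$, which is automatic for a final success reward. We also make the usual *completeness* assumption $T_h\mathcal Q_{h+1}\subseteq\mathcal Q_h$. In this section $\mathcal G$ is finite, or is a compact metric space on which the critics are continuous, so that measurable maximizers exist.

**Comparing two critics on one goal.** A relabeled goal creates no bias as long as it is chosen without looking at $s'$. In particular, it may depend on the critics being compared.

> **Algorithm 1: Q-iteration by disagreement.** Set $\hat f_{H+1}=0$. For $h=H,\dots,1$:
>
> 1. For each unordered pair $f,f'\in\mathcal Q_h$, fix $g_{ff'}(x)\in\arg\max_g|f(x,g)-f'(x,g)|$.
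> 2. Relabel transition $i$ with $g_i=g_{ff'}(x_{hi})$, set $y_i=y_{\hat f_{h+1}}(s'_{hi},g_i)$, and compute
> $$S(f,f')=\sum_{i=1}^n\Big[(f(x_{hi},g_i)-y_i)^2-(f'(x_{hi},g_i)-y_i)^2\Big].$$
> 3. Choose $\hat f_h\in\arg\min_f\max_{f'}S(f,f')$.
>
> Return the greedy policy $\hat\pi$, breaking ties by a fixed order on actions.

Estimation by pairwise tests is classical (Devroye and Lugosi, 2001; Birgé, 2006). Disagreement between critics has also been used to choose which goals to *pursue* (Zhang et al., 2020). Here it chooses which goals to *replay*.

**Theorem 1.** *Let $L_0=\log(\sum_{h\le H}|\mathcal Q_h|/\beta)$. With probability at least $1-\beta$, for every $h$,*
$$\mathbb E_{x\sim\mu_h}\Big[\max_g\big(\hat f_h-T_h\hat f_{h+1}\big)^2(x,g)\Big]\le\frac{6L_0}{n},\tag{1}$$
*and for every policy $\pi$,*
$$J(\pi)-J(\hat\pi)\le\Big(\sqrt{C(\pi)}+\sqrt{C(\hat\pi)}\Big)\sqrt{6HL_0/n}.$$

The proof is in Appendix A.1. The maximum in (1) is inside the expectation. Hence the true Bellman error is small under *every* way of attaching goals to the observed state-action pairs, including that of HER. This holds in stochastic environments as well as deterministic ones.

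**Least squares cannot do the same.** Define *least-squares Q-iteration* as the method that chooses $\hat f_h$ to minimize
$$\sum_{i,g}w_{ig}\big(f(x_{hi},g)-y_{\hat f_{h+1}}(s'_{hi},g)\big)^2,$$
for nonnegative weights that are not all zero. We call the weights *unbiased* if they are independent of $(s'_{hi})_i$ given $(x_{hi})_i$. They may depend on the true environment.

This covers UVFA, all-goals updates, and the ideal loss that importance-corrected HER estimates. It also covers the $\delta$-DQN loss at steps without reward, which are the only steps with anything to learn in the next result.

**Theorem 2.** *For every $d\ge9$, there is an environment with $A=2$, $H=2d+1$ and $2^d$ goals, together with complete classes of size at most $2^d$, such that the following holds for data from random actions.*

1. *If $n\le2^{d-7}$, least-squares Q-iteration with any unbiased weights has $J(\hat\pi)=J^*-1/8$ with probability at least $3/32$.*
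2. *Algorithm 1 has $J(\hat\pi)\ge J^*-\tau$ with probability at least $1-\beta$, for $n=O\big(d^2(d+\log(1/\beta))/\tau^2\big)$.*

The proof is in Appendix A.2. In this environment, a large error on one goal is hidden by noise that is shared by all goals. A single weighted loss cannot separate the two.

## 3 Multi-Goal RL with Arbitrarily Sparse Rewards

Theorem 1 is still additive, does not allow Dirac rewards, and needs coverage of the learned policy. We now remove these three restrictions.

### 3.1 Measuring Coverage on Successful Trajectories

For a Dirac reward, sampling a goal and waiting for success is useless. Instead we run random actions and weight each goal by the likelihood ratio of $\pi$. For a kernel $K$, define
$$\mathcal E_h^\pi[K]=\mathbb E_{\rm unif}\big\langle\ell_h^\pi,K(x_h)\big\rangle,\qquad\ell_h^\pi(g)=\prod_{t\le h}A\,\pi_t(a_t\mid s_t,g).$$
This functional appears only in the analysis. A *visitation weight* for $\pi$ is a measurable function $W_h(x,g)\in[0,\infty)$ such that
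$$\mathcal E_h^\pi[K]=\mathbb E_{x\sim\mu_h}\langle W_h(x),K(x)\rangle\qquad\text{for all kernels }K\le Q_h^\pi.\tag{2}$$
In a finite environment, one can take $W_h(x,g)=\Pr^\pi(x_h=x\mid g)/\mu_h(x)$. This ratio may be huge, but we only use it after integrating over $g$:
$$\Psi_h(x,s')=\langle W_h(x),Y_h^\pi Q^\pi(s')\rangle,\qquad\psi_h(x)=\mathbb E_{s'\sim P_h(\cdot\mid x)}\Psi_h(x,s').$$

Let $\mathcal N_h(x)$ be a known set that contains the next state almost surely. By default it is the whole next state space. Let $\bar\psi_h(x)$ be a finite measurable upper bound for $\Psi_h(x,\cdot)$ on $\mathcal N_h(x)$.

**Definition 3.** *The success coverage of $\pi$ is*
$$\Lambda(\pi)=\inf\ \frac1{J(\pi)^2}\sum_{h=1}^H\mathbb E_{\mu_h}\big[\psi_h\,\bar\psi_h\big],$$
*where the infimum is over the choices of $W_h$ and $\bar\psi_h$. It is infinite if there is no such choice, or if $J(\pi)=0$.*

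For a final success reward, $\Psi_h/J(\pi)$ has a simple meaning. Condition the episode on success and forget the goal. Then $\Psi_h/J(\pi)$ is the density of the $h$-th transition with respect to the data. Conditioning removes the scale of the reward, and forgetting the goal pools the data across goals. The learner does not need to know $W$ or $\Lambda$.

### 3.2 Unbiased Policy Selection by Betting on Goals

The learner has a finite policy class $\Pi$, a finite class of critics $\mathcal F$, and a finite class $\mathcal M$ of auxiliary critics that model Bellman backups. Set
$$L=\log\big(2\,|\Pi|\,|\mathcal F|\,(|\mathcal F|+1)\,|\mathcal M|/\beta\big).$$

**A fair bet.** Suppose that $F$ claims to be $Q^\pi$. A challenger sees $x$, chooses any weights $w(g)\ge0$, and then sees $s'$. Its wealth is multiplied by
$$\frac{1+\langle w,Y_h^\pi F(s')\rangle}{1+\langle w,F_h(x)\rangle}.$$
If the claim is true, this factor has mean exactly one, for all dynamics and all $w$. With a Dirac reward, the numerator evaluates $w$ at the achieved goal $\varphi(s')$. So the outcome is used, as in HER, but the weights were fixed before it was known.

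**Choosing the goals.** A challenger has its own prediction $M\in\mathcal M$, and bets on goals where $M$ exceeds $F$. One obstacle remains. A wrong critic may take enormous values at states that are never reached, which makes every bet against it look risky.

We therefore let the challenger also choose a *cap* $U\in\mathcal F\cup\{\infty\}$, and use the target
$$Z_h=Y_h^\pi(F\wedge U),$$
where $\wedge$ is the minimum of measures. A cap can only lower the payoff of a bet, so it cannot endanger the true critic.

Formally, a *bet* at step $h$ is a pair of finite nonnegative measurable functions $w(x,g)$ and $b(x)$ such that $\langle w(x),Z_h(s')\rangle\le b(x)$ for all $s'\in\mathcal N_h(x)$. Its *gain* is
$$G(x)=\frac{\min\{b(x),\langle w(x),M_h(x)\rangle\}}{1+b(x)}-\langle w(x),F_h(x)\rangle.\tag{3}$$
The gain does not involve $P$.

> **Algorithm 2: Policy selection by betting.**
>
> 1. For each tuple $(\pi,F,U,M)$ and each $h$, choose a bet $(w_h,b_h)$ with at least half of the best gain at almost every $x$.
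> 2. Compute the wealth
> $$\mathcal W(\pi,F,U,M)=\prod_{h=1}^H\prod_{i=1}^n\frac{1+\langle w_h(x_{hi}),Z_h(s'_{hi})\rangle}{1+\langle w_h(x_{hi}),F_h(x_{hi})\rangle}.$$
> 3. Say that $F$ *survives for $\pi$* if $\mathcal W(\pi,F,U,M)<e^L$ for all $U$ and $M$.
> 4. Score $\pi$ by the minimum of $J(\pi,F)$ over its survivors, or by $0$ if it has none. Return a policy $\hat\pi$ with the highest score.

To make step 1 measurable, we assume that $\mu_h$ is absolutely continuous with respect to a known $\sigma$-finite measure (Appendix B.1). No bound on the density is needed.

Step 4 is the pessimism principle of Xie et al. (2021), and step 3 is testing by betting (Shafer, 2021). Testing Bellman residuals against weight functions appears in Zanette and Wainwright (2022). The new ingredients are the goal weights, which are computed from the critics through (3), and the cap.

**Theorem 4.** *Assume that $Q^\pi\in\mathcal F$ for every $\pi\in\Pi$. With probability at least $1-\beta$, the following statements hold for all $\pi\in\Pi$.*

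*(a) Let the rewards be arbitrary kernels. If $T^\pi(F\wedge Q^\pi)\in\mathcal M$ for all $F\in\mathcal F$, then*
$$J(\hat\pi)\ \ge\ \Big(1-4\sqrt{\Lambda(\pi)L/n}\Big)\,J(\pi).$$

*(b) If $T^\pi F\in\mathcal M$ and $Y_h^\pi F(s')\le\rho$ for all $F\in\mathcal F$, $h$ and $s'$, then*
$$J(\hat\pi)\ \ge\ J(\pi)-4\sqrt{C(\pi)L/n}.$$

Appendix B proves a more general version, which allows approximation errors in (a).

Part (b) uses the standard assumptions of pessimistic offline RL: realizability, completeness, and targets with values in $[0,1]$. It replaces coverage of triples $(s,a,g)$ by coverage of pairs $(s,a)$.

Part (a) asks for completeness for capped critics. In return, the bound depends on the classes only through $L$, and remains informative however small $J(\pi)$ is. The measures $Q^\pi$ need not have densities.

**Example: a family of models.** Suppose that $P$ belongs to a known family of $m$ models. Let $\Pi$ contain one optimal policy per model, and let $\mathcal F$ contain the values of these policies in all the models. Let $\mathcal M$ contain, for each model and its optimal policy, the capped backups of $\mathcal F$. Then (a) applies to an optimal policy, with $L\le\log(4m^8/\beta)$. A small family of models is sufficient but not necessary: the classes in Appendix C stay fixed while the number of models grows without bound.

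### 3.3 Optimality of the Rate

**Theorem 5.** *Let $k,n\ge1$ and $\Lambda\ge7$. There is a family of finite environments with $H=A=|\mathcal G|=2$, and classes $\Pi$ and $\mathcal F=\mathcal M$ of size at most $16^k$, with the following properties.*

1. *In each environment, the assumptions of Theorem 4(a) hold for an optimal policy $\pi^*$, and $\Lambda(\pi^*)\le\Lambda$.*
2. *For every learner there is an environment in which, with probability at least $1/15$,*
$$J(\hat\pi)\le\Big(1-\tfrac1{256}\min\big\{1,\sqrt{k\Lambda/n}\big\}\Big)J^*.$$
3. *If $\mathcal N_h(x)$ is replaced by the unknown support of $P_h(\cdot\mid x)$, the coefficient of Definition 3 is at most $4$.*

The proof is in Appendix C. At fixed confidence $L=O(k)$ for these classes, so Theorem 4(a) is optimal in $(\Lambda,L,n)$ up to a constant.

The third statement shows that Definition 3 cannot be restricted to the transitions that really occur. A learner must pay for lucky outcomes that it cannot rule out.

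## 4 Translation-Invariant Environments

Let states and goals belong to a compact metrizable abelian group, and let $\nu$ be uniform. We call the environment *translation-invariant* if two conditions hold:

- Action $a$ sends $s$ to $s+\xi$, where the law of $\xi$ is arbitrary but depends only on $a$.
- Each $R_h(s,\cdot)$ is the translate by $s$ of $R_h(0,\cdot)$.

A policy is *invariant* if it depends on $(s,g)$ only through $g-s$.

**Theorem 6.** *Consider a translation-invariant environment, with data from uniformly random actions. Every invariant policy with $J(\pi)>0$ satisfies*
$$\Lambda(\pi)\le AH\,J^*/J(\pi).$$
*Some invariant policy $\pi^*$ is optimal. If the assumptions of Theorem 4(a) hold for $\pi^*\in\Pi$, then*
$$n\ge16AHL/\tau^2$$
*ensures that $J(\hat\pi)\ge(1-\tau)J^*$ with probability at least $1-\beta$.*

The proof is in Appendix D. The quantity $\bar\psi_h$ measures how much the agent could gain if step $h$ were replaced by the most favorable fixed translation. An actual policy can obtain the same effect: it wastes its first step, and then aims at a translated goal. So the gain is controlled by $J^*$. The algorithm itself makes no use of the symmetry.

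**The torus.** The torus of Blier and Ollivier (2021) has $A=2d$ actions and Gaussian noise on every coordinate. Theorem 6 gives $n=32dHL/\tau^2$. This bound is the same for every noise level and every radius $\varepsilon$, including Dirac rewards.

**Bit flipping.** On $\{0,1\}^d$, let each action flip one bit, after which an arbitrary random mask is added. Then $n=16dHL/\tau^2$ suffices. This remains true when the noise is so strong that the optimal policy succeeds with exponentially small probability.

## 5 Limitations and Future Work

Our results are statistical. Both algorithms enumerate the function classes and optimize over goals or goal weights. We do not prove computational efficiency, and we report no experiments. Algorithm 1 is a game between two critics, so a gradient version is a natural next step.

The horizon, the action set and the classes are finite. For models with $p$ parameters of fixed precision, $L$ is of order $p$, and the dimension can enter through $p$. Some assumption beyond realizability is needed in offline RL (Foster et al., 2022), but we do not know whether ordinary completeness suffices for Theorem 4(a).

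Finally, we do not address exploration. Without translation invariance, random actions can give a large $\Lambda$.

## 6 Conclusion

Informative goals can be selected without hindsight bias, by letting them depend on the critics under comparison. With this choice, the cost of learning to a given relative accuracy is governed by the size of the function classes and by a coverage coefficient in which the goal is integrated out. In translation-invariant environments, this coefficient is at most $AH$, even for infinitely sparse rewards.

---

| Notation | Definition |
|---|---|
| $x$, $\mu_h$, $n$ | State-action pair, its law in the data, transitions per step |
| $Y_h^\pi F$, $T_h^\pi F$ | Bellman target and its conditional mean |
| $J(\pi,F)$, $J(\pi)$ | Predicted return and true return |
| $\mathcal E_h^\pi$, $W_h$ | Visitation functional and visitation weight |
| $C(\pi)$, $\Lambda(\pi)$ | Goal-averaged coverage and success coverage |
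| $U$, $M$, $Z_h$ | Cap, challenger's prediction, capped target |
| $\beta$, $\tau$ | Failure probability and accuracy |

## A Proofs of the Theorems on Q-Iteration

### A.1 Proof of Theorem 1

Fix $h$ and condition on the data from later steps. Then $f^*=T_h\hat f_{h+1}$ is a fixed element of $\mathcal Q_h$. For $f\in\mathcal Q_h$, let
$$D_f(x)=(f-f^*)(x,g_{ff^*}(x)).$$
By the choice of the goal, $|D_f(x)|=\max_g|f-f^*|(x,g)\le1$.

A summand of $S(f,f^*)$ equals $D_f^2-2D_f\,(y-f^*)$. The goal is a function of $x$, so given $x$ the variable $y\in[0,1]$ has mean $f^*$. Hoeffding's lemma gives
$$\mathbb E\big[e^{-D_f^2+2D_f(y-f^*)}\mid x\big]\le e^{-D_f^2/2}\le1-D_f^2/3.$$
Hence $\mathbb E\,e^{-S(f,f^*)}\le\exp(-n\,\mathbb E_{\mu_h}D_f^2/3)$. By Markov's inequality and a union bound, with probability at least $1-\beta$, for all $h$ and all $f\in\mathcal Q_h$,
$$S(f,f^*)\ge\tfrac n3\,\mathbb E_{\mu_h}D_f^2-L_0.$$

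Since $S$ is antisymmetric, this implies $\max_fS(f^*,f)\le L_0$. The definition of $\hat f_h$ then gives $S(\hat f_h,f^*)\le L_0$. Taking $f=\hat f_h$ in the last display proves (1).

For the return we use a standard telescoping argument (Xie and Jiang, 2020). Let $e_h=\hat f_h-T_h\hat f_{h+1}$. For every policy $\pi$,
$$\mathbb E\max_a\hat f_1(s_1,a,g)-J(\pi)\ge\sum_h\mathbb E^\pi e_h(x_h,g),$$
with equality for $\hat\pi$. Therefore
$$J(\pi)-J(\hat\pi)\le\sum_h\big(\mathbb E^\pi|e_h|+\mathbb E^{\hat\pi}|e_h|\big).$$
Finally, $\mathbb E^\pi|e_h|\le\mathbb E_{\mu_h}[\omega_h^\pi\max_g|e_h|]$, and likewise for $\hat\pi$. The Cauchy–Schwarz inequality and (1) give the claim. ∎

### A.2 Proof of Theorem 2

We construct many wrong critics, each with a false peak at a different displacement. Any choice of weights neglects one of these peaks.

**The environment.** The initial position and the goal are independent and uniform in $\{0,1\}^d$. We write $\oplus$ for addition modulo 2.

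- At step $h\le d$, the action decides whether to flip bit $h$.
- At step $d+1$, the position is unchanged, and a fair coin makes the agent *free* or *jammed*.
- At step $d+1+h$, a free agent decides whether to flip bit $h$. A jammed agent does not move.

The only reward is at the end. It is $1$ for a free agent at the goal, $1/4$ for a jammed agent at the goal, and $0$ otherwise. The optimal Q-function at step $d+1$ is thus
$$f^0(x,g)=\tfrac12+\tfrac18\mathbb 1_{g=s},$$
and $J^*=5/8$.

**The classes.** For $j\in\{0,1\}^d\setminus\{0\}$, choose distinct numbers $\eta_j\in[2^{-d/2},2\cdot2^{-d/2}]$. Since $d\ge9$, they are smaller than $1/8$. Define
$$f^j(x,g)=f^0(x,g)+\eta_j+\tfrac14\mathbb 1_{g=s\oplus j}.$$
Let $\mathcal Q_{d+1}$ consist of $f^0$ and all the $f^j$. For $h>d+1$, let $\mathcal Q_h$ contain only the optimal Q-function. For $h\le d$, let $\mathcal Q_h=T_h\mathcal Q_{h+1}$. These classes are complete, and all targets lie in $[0,1]$.

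**Least squares selects a wrong critic.** At step $d+1$, condition on the pairs $x_i$ and on the weights, normalized to have sum one. The coins remain independent fair signs $\sigma_i$, and
$$y(s'_i,g)-f^0(x_i,g)=\sigma_ik_{ig},\qquad k_{ig}\in\{3/8,1/2\}.$$

Let $X=\sum_i\sigma_i\sum_gw_{ig}k_{ig}$. The Cauchy–Schwarz inequality gives $\mathbb EX^2\ge9/(64n)$. Moreover, $X$ is symmetric and $\mathbb EX^4\le3(\mathbb EX^2)^2$. By the Paley–Zygmund inequality, with probability at least $3/32$,
$$X>\tfrac12\sqrt{\mathbb EX^2}\ge\frac3{16\sqrt n}>2\cdot2^{-d/2}.$$

Choose $j\ne0$ such that $p_j=\sum_iw_{i,s_i\oplus j}\le1/(2^d-1)$. The loss of $f^j$ minus the loss of $f^0$ is at most
$$\eta_j^2+p_j\Big(\frac{\eta_j}2+\frac1{16}\Big)-2\eta_jX+\frac{p_j}4\ \le\ \eta_j^2+\frac38p_j-2\eta_jX\ \le\ 2\eta_j(\eta_j-X).$$
This is negative on the event above. So least squares selects $f^{j'}$ for some $j'\ne0$.

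The earlier steps are deterministic, so the exact backup has zero loss there. It is the only minimizer, because two members of $\mathcal Q_h$ differ at every point: their values have different residues modulo $1/8$. The greedy policy therefore reaches step $d+1$ with $g=s\oplus j'$, and its return is $1/2$.

**Algorithm 1 succeeds.** All critics are invariant under a common translation of the position and the goal. Under any of their greedy policies, the position is therefore uniform and independent of the coin, once the goal is forgotten. Hence $\omega_h^\pi\le2$ and $C(\pi)\le2H$. Theorem 1 bounds the loss by $4H\sqrt{3L_0/n}$, with $L_0\le\log(H2^d/\beta)$. ∎

## B Proof of the Multiplicative Guarantee

Inequalities between critics are understood as inequalities between measures, for all $h$ and $x$.

**Theorem 7 (General form of Theorem 4).** *Let $\eta\in[0,1]$. Assume that for each $\pi\in\Pi$ there is $U^\pi\in\mathcal F$ with*
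$$T^\pi U^\pi\le U^\pi\le(1+\eta)Q^\pi.$$
*With probability at least $1-\beta$, the following statements hold for all $\pi\in\Pi$.*

*(a) Suppose that for each $F\in\mathcal F$ there is $M\in\mathcal M$ with*
$$(1-\eta/H)\,T^\pi(F\wedge U^\pi)\le M\le T^\pi(F\wedge U^\pi).$$
*Then $J(\hat\pi)\ge\big(1-4\sqrt{\Lambda(\pi)L/n}-2\eta\big)J(\pi)$.*

*(b) If $\eta=0$, statement (b) of Theorem 4 holds.*

Theorem 4 is the case $\eta=0$ and $U^\pi=Q^\pi$. In general, backward induction shows that $U^\pi\ge Q^\pi$.

The proof has three steps. A surviving critic offers little gain to a correct challenger. A small gain means that the critic underestimates its backup only slightly, along the comparator policy. These local errors then add up to a bound on the return.

### B.1 Measurability

Kernels to a standard Borel space admit jointly measurable Radon–Nikodym derivatives (Kallenberg, 2017, Chapter 1). For two kernels $K$ and $K'$, take densities with respect to $K+K'$. This shows that $K\wedge K'$ and $(K-K')_+$ are kernels. It also gives a measurable set of pairs $(x,g)$, written $\{K>K'\}$, such that
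$$(K-K')_+=\mathbb 1_{\{K>K'\}}(K-K').$$

Fix a tuple $(\pi,F,U,M)$ and a step $h$. The gains of all bets are measurable functions bounded above by $1$. Their essential supremum $G_h^*$, for the known reference measure, is the supremum of a countable subfamily. We include the zero bet in this subfamily, so that $G_h^*\ge0$.

At each $x$, use the first bet of the subfamily whose gain is at least $G_h^*(x)/2$. This defines a measurable bet, which is the one used in Algorithm 2. Every other bet has gain at most $G_h^*$, $\mu_h$-almost everywhere.

### B.2 Surviving Critics Offer Little Gain

**Lemma 8.** *With probability at least $1-\beta$, both of the following hold.*

1. *For every $\pi\in\Pi$, the critic $U^\pi$ survives for $\pi$.*
2. *For every tuple such that $F$ survives for $\pi$ and $M\le T^\pi(F\wedge U)$, we have $\sum_h\mathbb E_{\mu_h}G_h^*\le4L/n$.*

*Proof.* Take a tuple with $F=U^\pi$. Then $T^\pi(F\wedge U)\le T^\pi F\le F$, so each factor of $\mathcal W$ has mean at most one. By independence and Markov's inequality, $\Pr(\mathcal W\ge e^L)\le e^{-L}$.

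Now take a tuple with $M\le T^\pi(F\wedge U)$. Fix $h$ and $x$, and write
$$z=\langle w_h,Z_h(s')\rangle,\qquad f=\langle w_h,F_h\rangle,\qquad m=\langle w_h,M_h\rangle,\qquad b=b_h(x).$$
Almost surely $0\le z\le b$, so $m\le\mathbb E[z\mid x]\le b$. Since $1/(1+z)\le1-z/(1+b)$,
$$\mathbb E\Big[\frac{1+f}{1+z}\Bigm|x\Big]\le(1+f)\Big(1-\frac m{1+b}\Big)\le1-\Big(\frac m{1+b}-f\Big)\le1-\frac{G_h^*(x)}2.$$

Set $\Gamma=\frac n2\sum_h\mathbb E_{\mu_h}G_h^*$. By independence, $\mathbb E[1/\mathcal W]\le e^{-\Gamma}$. Hence $\Pr(\mathcal W\le e^{\Gamma-L})\le e^{-L}$.

There are $\beta e^L/2$ tuples. So with probability at least $1-\beta$, none of the events of these two kinds occurs. The first statement follows at once. For a survivor as in the second statement, we get $e^{\Gamma-L}<\mathcal W<e^L$, and therefore $\Gamma\le2L$. ∎

### B.3 From Gains to Returns

The next lemma is deterministic.

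**Lemma 9.** *Fix a tuple with $U\ge Q^\pi$, let $B=T^\pi(F\wedge U)$, and assume that $M\le B$. Let $W_h$ be visitation weights for $\pi$. Set $\alpha_h(x)=\langle W_h(x),B_h(x)\rangle$, and let $\bar\alpha_h(x)$ be a finite measurable upper bound for $\langle W_h(x),Z_h(s')\rangle$ on $\mathcal N_h(x)$. Then for every $t>0$,*
$$J(\pi)-J(\pi,F)\le\sum_h\Big(\mathcal E_h^\pi[B_h-M_h]+\frac1t\,\mathbb E_{\mu_h}G_h^*+t\,\mathbb E_{\mu_h}[\alpha_h\bar\alpha_h]\Big).$$

*Proof.* The definition of $\mathcal E_h^\pi$ and the Markov property give, for every kernel $K$,
$$\mathcal E_1^\pi[F_1]=J(\pi,F),\qquad\mathcal E_h^\pi[P_h\pi_{h+1}K]=\mathcal E_{h+1}^\pi[K].\tag{4}$$
Since rewards are nonnegative, it follows that
$$\mathcal E_h^\pi[Q_h^\pi]\le J(\pi).\tag{5}$$

We first propagate the underestimation $D_h=(Q_h^\pi-F_h)_+$, with $D_{H+1}=0$. Because $U\ge Q^\pi$, we have $F\wedge U\ge F\wedge Q^\pi=Q^\pi-D$. Thus
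$$Q_h^\pi-B_h\le P_h\pi_{h+1}D_{h+1}.$$
Write $Q_h^\pi-F_h=(Q_h^\pi-B_h)+(B_h-M_h)+(M_h-F_h)$, and use $D_h\le Q_h^\pi$. This gives
$$D_h\le P_h\pi_{h+1}D_{h+1}+(B_h-M_h)+Q_h^\pi\wedge(M_h-F_h)_+.$$
We apply $\mathcal E_h^\pi$, use (4) on the first term and (2) on the last, and sum over $h$:
$$J(\pi)-J(\pi,F)\le\mathcal E_1^\pi[D_1]\le\sum_h\big(\mathcal E_h^\pi[B_h-M_h]+\mathbb E_{\mu_h}\Delta_h\big),\tag{6}$$
where $\Delta_h=\langle W_h,(M_h-F_h)_+\rangle$.

We now bound $\Delta_h$. Consider the bet
$$w=t\,W_h\,\mathbb 1_{\{M_h>F_h\}},\qquad b=t\,\bar\alpha_h.$$
The learner does not know this bet, but it is one of those over which $G_h^*$ is a supremum. We have $\langle w,F_h\rangle\le\langle w,M_h\rangle\le t\alpha_h\le b$. Using $1/(1+b)\ge1-b$ in (3), we obtain, $\mu_h$-almost everywhere,
$$G_h^*\ge\langle w,M_h-F_h\rangle-b\,\langle w,M_h\rangle\ge t\Delta_h-t^2\alpha_h\bar\alpha_h.$$
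Dividing by $t$ and substituting in (6) proves the lemma. ∎

### B.4 Proof of Theorem 7

We work on the event of Lemma 8. Fix $\pi\in\Pi$, and let $F$ be a survivor that attains its score. The critic $U^{\hat\pi}$ survives for $\hat\pi$, and $\hat\pi$ has the highest score. Therefore
$$(1+\eta)J(\hat\pi)\ge J(\hat\pi,U^{\hat\pi})\ge J(\pi,F).\tag{7}$$
For any $U$ and $M$ as in Lemma 9, we combine the two lemmas and optimize over $t$:
$$J(\pi)-J(\pi,F)\le\sum_h\mathcal E_h^\pi[B_h-M_h]+4\sqrt{\frac Ln\sum_h\mathbb E_{\mu_h}[\alpha_h\bar\alpha_h]}.\tag{8}$$

**Part (a).** We may assume that $\Lambda(\pi)<\infty$. Take $U=U^\pi$, and take $M$ as in the hypothesis. Since $F\wedge U\le(1+\eta)Q^\pi$, we have
$$Z_h\le(1+\eta)Y_h^\pi Q^\pi,\qquad B\le(1+\eta)Q^\pi.$$
So $\alpha_h\le(1+\eta)\psi_h$, and we can take $\bar\alpha_h=(1+\eta)\bar\psi_h$. By (5), the first sum in (8) is at most $\eta(1+\eta)J(\pi)$.

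Taking the infimum over $W_h$ and $\bar\psi_h$ gives
$$J(\pi,F)\ge J(\pi)\Big(1-(1+\eta)\big(\eta+4\sqrt{\Lambda(\pi)L/n}\big)\Big).$$
We conclude with (7) and $1/(1+\eta)\ge1-\eta$.

**Part (b).** We may assume that $C(\pi)<\infty$. Take $U=\infty$ and $M=B=T^\pi F$.

The likelihood ratio $\ell_h^\pi$ is bounded. Hence the law of $(x_h,g)$ under $\pi$ is absolutely continuous with respect to its law under random actions, in which $g\sim\rho$ is independent of $x_h$. So under $\pi$, the conditional law of $g$ given $x_h=x$ has a density $u_h(g\mid x)$ with respect to $\rho$.

Every kernel $K\le Q_h^\pi\le\rho$ has a density with respect to $\rho$. It follows that $W_h(x,g)=\omega_h^\pi(x)\,u_h(g\mid x)$ satisfies (2). Since $Z_h\le\rho$, we can take $\bar\alpha_h=\omega_h^\pi$, and then $\alpha_h\le\omega_h^\pi$. The right side of (8) is at most $4\sqrt{C(\pi)L/n}$, and (7) completes the proof. ∎

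## C Proof of the Lower Bound

We use Assouad's method. The dynamics hide which goal each state is useful for. As a result, a good action and a bad action differ observably only in the frequency of a rare outcome. Set
$$\kappa=\frac2{\Lambda-1}\le\frac13,\qquad\kappa'=\frac\kappa{1-\kappa}\le\frac12,\qquad\zeta=\min\Big\{\frac12,\sqrt{\frac k{6n\kappa}}\Big\},$$
and take any integer $N\ge(2n+1)^2$.

**The environments.** They are indexed by $\theta\in\{0,1\}^k$ and $\sigma\in\{0,1\}^N$. Goals and actions are bits, and $\rho$ is uniform.

The first state is a uniform $c\in\{1,\dots,k\}$. Action $a$ leads to $(c,i,e)$, where $i$ is uniform in $\{1,\dots,N\}$ and $e=a\oplus\sigma_i$. There is no reward at this step.

The second action leads to a final state $(\text{ordinary},j)$ or $(\text{lucky},j)$, where $j$ is a bit. The rewards of these states are $\kappa'\mathbb 1_{g=j}$ and $\mathbb 1_{g=j}$ respectively.

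- The good action $\theta_c$ leads to $(\text{ordinary},e\oplus\sigma_i)$ with probability $1-\kappa$, and to $(\text{lucky},1\oplus e\oplus\sigma_i)$ with probability $\kappa$.
- The bad action leads to a lucky state with probability $\kappa(1-\zeta)$, and otherwise to an ordinary state. The bit $j$ is uniform and independent.

For both goals, the good action has value $q_+=\kappa$, and the bad action has value
$$q_-=\kappa-\tfrac12\kappa\zeta(1-\kappa')\le\kappa(1-\zeta/4).$$
Thus $J^*=\kappa$. The data come from random actions, so $\mu_1$ and $\mu_2$ are uniform in every environment.

**The classes.** For $\vartheta\in\{0,1\}^k$, let $\pi_\vartheta$ play $g$ at the first step and $\vartheta_c$ at the second. These $2^k$ policies form $\Pi$, and $\pi^*=\pi_\theta$ is optimal.

Let $\mathcal F=\mathcal M$ consist of the critics whose densities with respect to $\rho$ take values in $\{q_-,q_+\}$ and depend only on the step, on $c$ and on the action. There are $16^k$ of them. This class contains $Q^\pi$ for every $\pi\in\Pi$, and it is closed under minima and under each such $T^\pi$.

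**The coverage.** For $\pi^*$, writing $a'$ for the second action, the visitation weights are
$$W_1=2\,\mathbb 1_{a=g},\qquad W_2=4\,\mathbb 1_{g=e\oplus\sigma_i}\,\mathbb 1_{a'=\theta_c}.$$
At the first step, $\Psi_1=\kappa$ everywhere. At the second, $\psi_2=2\kappa\,\mathbb 1_{a'=\theta_c}$ and $\bar\psi_2=2\,\mathbb 1_{a'=\theta_c}$. Hence $\Lambda(\pi^*)\le1+2/\kappa=\Lambda$.

On the true support, we could take $\bar\psi_2=2\kappa'\,\mathbb 1_{a'=\theta_c}$. The coefficient would then be at most $1+2\kappa'/\kappa\le4$. This proves statements 1 and 3.

**The loss of any learner.** Draw $\theta$ and $\sigma$ uniformly. Train the learner, and run its policy in one fresh episode up to the second action. Let $\operatorname{err}(\hat\pi)$ be the probability that this action is bad. Then
$$1-J(\hat\pi)/J^*\ge\operatorname{err}(\hat\pi)\,\zeta/4.$$

The data and the fresh episode contain $2n+1$ independent uniform indices $i$. They are all distinct with probability at least $1/2$, independently of $\theta$. Condition on this event.

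Each observed transition now involves its own fair bit $\sigma_i$. Therefore the bits $e$ produced at the first step, and the bits $j$ produced at the second, are fair and independent of $\theta$ and of all other observations. The only information on $\theta$ is whether each final state in the data is lucky.

Consider two values of $\theta$ that differ in coordinate $c$. A second-step sample has context $c$ with probability $1/k$. For Bernoulli laws, $\mathrm{KL}(p\,\|\,q)\le(p-q)^2/(q(1-q))$, and here $q(1-q)\ge\kappa/3$. So the divergence between the two laws of the observations is at most
$$\frac nk\cdot3\kappa\zeta^2\le\frac12.$$
By Pinsker's inequality, their total variation distance is at most $1/2$. Every guess of $\theta_c$ is therefore wrong with probability at least $1/4$.

Removing the conditioning, $\mathbb E\operatorname{err}(\hat\pi)\ge1/8$. The same inequality then holds in some fixed environment. As $\operatorname{err}\le1$, it implies $\Pr(\operatorname{err}(\hat\pi)\ge1/16)\ge1/15$. On this event, the relative loss is at least $\zeta/64$.

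Finally, $1/(6\kappa)=(\Lambda-1)/12\ge\Lambda/16$, so $\zeta\ge\frac14\min\{1,\sqrt{k\Lambda/n}\}$. This proves statement 2. ∎

## D Proof for Translation-Invariant Environments

**An invariant optimal policy exists.** We argue by backward induction. Suppose that $Q_h^*(s,a)$ is the translate by $s$ of $Q_h^*(0,a)$, and that $Q_h^\pi\le Q_h^*$ for all $\pi$. This holds at $h=H$ with $Q_H^*=P_HR_H$.

Let $\pi_h^*(\cdot\mid z)$ select an action that maximizes, at $z=g-s$, the density of $Q_h^*(0,a)$ with respect to $\sum_{a'}Q_h^*(0,a')$. Then $\pi_hQ_h^\pi\le\pi_h^*Q_h^*$ for every $\pi$. Both induction hypotheses thus hold for $Q_{h-1}^*=P_{h-1}(R_{h-1}+\pi_h^*Q_h^*)$. At $h=1$, we obtain $J(\pi^*)=J^*$.

**The visitation weights.** Under random actions, the pairs $(a_t,\xi_t)$ are i.i.d. Each $s_h$ is uniform and independent of all these pairs. For an invariant policy $\pi$, define
$$u_h^\pi(z)=\mathbb E_{\rm unif}\prod_{t<h}A\,\pi_t\big(a_t\mid z+\xi_t+\dots+\xi_{h-1}\big).$$
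We have $g-s_t=(g-s_h)+\xi_t+\dots+\xi_{h-1}$. By Fubini's theorem, (2) holds for all kernels with
$$W_h((s,a),g)=A\,\pi_h(a\mid g-s)\,u_h^\pi(g-s).$$

By invariance, $Y_h^\pi Q^\pi(s')$ is the translate by $s'$ of a measure $y_h^\pi$, which depends only on $\pi_{h+1},\dots,\pi_H$. Therefore
$$\Psi_h((s,a),s')\le A\int u_h^\pi(z+s'-s)\,y_h^\pi(dz).\tag{9}$$
The same change of variables at $s_{h+1}$, together with (5), shows that every invariant policy $\pi'$ satisfies
$$\int u_{h+1}^{\pi'}(z)\,y_h^{\pi'}(dz)=\mathbb E_{\rm unif}\big\langle\ell_h^{\pi'},Y_h^{\pi'}Q^{\pi'}(s_{h+1})\big\rangle=\mathcal E_h^{\pi'}[Q_h^{\pi'}]\le J^*.\tag{10}$$

**A policy can imitate any translation.** Fix $h$ and a group element $c$. Define $\pi'$ to play uniformly at step 1, and then
$$\pi'_t(\cdot\mid z)=\begin{cases}\pi_{t-1}(\cdot\mid z+c)&\text{if }2\le t\le h,\\ \pi_t(\cdot\mid z)&\text{if }t>h.\end{cases}$$
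The two policies agree after step $h$, so $y_h^{\pi'}=y_h^\pi$. The first factor in $u_{h+1}^{\pi'}$ equals one, and the pairs $(a_t,\xi_t)$ are i.i.d. Hence $u_{h+1}^{\pi'}(z)=u_h^\pi(z+c)$ for every $z$. Inequality (10) becomes
$$\int u_h^\pi(z+c)\,y_h^\pi(dz)\le J^*.$$

This holds for every $c$, so (9) allows us to take $\bar\psi_h=AJ^*$. By (2) and (5), $\mathbb E_{\mu_h}\psi_h=\mathcal E_h^\pi[Q_h^\pi]\le J(\pi)$. Summing over $h$ gives $\Lambda(\pi)\le AHJ^*/J(\pi)$.

If $J^*>0$, then $\Lambda(\pi^*)\le AH$, and Theorem 4(a) gives the sample size in Theorem 6. If $J^*=0$, there is nothing to prove. ∎
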